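\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PhiB}{\bar\Phi}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal Cut-offs between the First Noise Variable and the Last Relevant Variable on the Lasso Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relevant and noise variables are usually interleaved on the Lasso path. Let $m_0$ be the position just before the first noise variable and $m_1$ the position of the last relevant one. Jeng, Peng and Lu proposed a cut-off that lies asymptotically between $(1-\eta)m_0$ and $m_1$, for orthogonal designs and under an assumed joint law of the covariance test statistics. We prove a finite-sample guarantee directly from the regression model, for correlated designs. It covers fixed designs, and Gaussian designs of any size $n\times p$, whose precision matrix is diagonally dominant with a margin $\kappa>0$. With probability at least $1-2\alpha$, the new cut-off is at most the number of relevant variables, hence at most $m_1$, and at least $(1-p^{-\kappa+o(1)})m_0-O(\log(1/\alpha))$. Neither the exponent $\kappa$ nor the order of the additive term can be improved. On some well-conditioned designs whose margin tends to zero, no rule at all has the original guarantee.
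\end{abstract}

\section{Introduction}

Let the data follow the linear model
\begin{equation}
y=X\beta^*+\epsilon ,
\end{equation}
where $X$ is an $n\times p$ matrix with columns $X_1,\dots,X_p$. The variables in $A^*=\{j:\beta_j^*\ne0\}$ are called relevant, the others are called noise variables, and $s=|A^*|$. The Lasso \citep{Tib96} estimate $\hat\beta(\lambda)$ minimizes
\begin{equation}
\tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .
\end{equation}
Write $r(\lambda)=y-X\hat\beta(\lambda)$. Variable $j$ \emph{enters} the path at the largest $\lambda>0$ with $|X_j^\top r(\lambda)|=\lambda$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the entry points of the $m$ variables that enter. We rank variables by entry, whether or not they leave the model later. Ties are broken by index, and variables that never enter come last. Let $m_0$ be the number of variables that enter ahead of every noise variable. Let $m_1$ be the rank of the last relevant variable, with $m_1=0$ if $s=0$. Then $m_0\le s\le m_1$.

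Inference along the path has been built on the covariance test statistics of \citet{Lock14}. \citet{Gsell16} turned their tail sums into Q statistics and controlled the false discovery rate when $m_0=m_1$. Such separation often fails, even for very large effects \citep{Wain09,Su17}. \citet{Su18} showed that $m_0$ can be a vanishing fraction of $s$ under independent Gaussian designs.

\citet{JPL18} therefore asked for a cut-off between the two unknown positions. For their Q-statistic Variable Selection (QVS) rule, their Theorems 1 and 2 state that
\begin{equation}\label{eq:old}
P\{(1-\eta)m_0\le \hat k_{qvs}\le m_1\}\to1\qquad\text{for every }\eta>0,
\end{equation}
provided that $s=o(m)$ and $m_0\gg\sqrt{\log m}$. Their design is orthogonal and all relevant variables are on the path. They also assume that the covariance statistics of all the noise variables are exactly independent and exponential. That assumption is suggested by a limit theorem for a fixed number of statistics, but it is not derived from the model. They leave non-orthogonal designs as an open problem.

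For general designs, the upper half of (\ref{eq:old}) is known. The selective tests of \citet{Fith15} give a rule that exceeds $m_1$ with probability at most $\alpha$, for any fixed design with Gaussian noise. Related work includes the exact law of the least angle regression knots \citep{Aza22}, estimation of the end of the population least angle path \citep{Greg26}, and minimax tests for the value of $s$ \citep{Carp19}. \citet{Koka26a} follow independent synthetic noise columns exactly along a path, and \citet{Koka26b} adapt this empirically to dependent predictors. To our knowledge, none of these works bounds a cut-off from below in terms of $m_0$.

This paper proves both halves for correlated designs and determines the price of correlation. One number $\kappa\in(0,1]$, a margin of diagonal dominance, governs the answer. We construct a cut-off $\hat k$ such that, with probability at least $1-2\alpha$,
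\begin{equation}\label{eq:new}
(1-Cp^{-\kappa}\log^2p)\,m_0-C\log(1/\alpha)\ \le\ \hat k\ \le\ s\ \le\ m_1 ,
\end{equation}
where $C$ depends only on $\kappa$. Nothing is assumed about the law of the path or the effect sizes. For Gaussian designs nothing is assumed about $n$ or the noise distribution either, so $p$ and even $s$ may exceed $n$. The upper limit improves from $m_1$ to $s$. The requirement $m_0\gg\sqrt{\log m}$ becomes $m_0\gg\log(1/\alpha)$, where $\alpha$ may tend to zero as slowly as we like. We also show that on regular banded designs every rule loses a fraction of $m_0$ of order at least $p^{-\kappa}/\sqrt{\log p}$.

\section{Method and Theory}

Let $\Sigma$ be a positive definite correlation matrix and $\Omega=\Sigma^{-1}$. We treat two models together.
\begin{itemize}
\item[(F)] $X$ is fixed, $X^\top X=\Sigma$, and $\epsilon\sim N(0,\sigma^2I)$ with $\sigma$ known.
\item[(R)] The rows of $X$ are independent $N(0,\Sigma)$, and $\epsilon$ is independent of $X$. The law of $\epsilon$ is arbitrary and unknown, and $n,p$ are arbitrary.
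\end{itemize}
The theory of \citet{JPL18} concerns (F) with $\Sigma=I$, and their simulations draw $X$ as in (R). Define
\begin{equation}\label{eq:kappa}
\Delta_j=\Omega_{jj}-\sum_{i\ne j}|\Omega_{ij}|,\qquad
\kappa(\Sigma)=\min_j\frac{(\Delta_j)_+^2}{\Omega_{jj}} .
\end{equation}
We have $\kappa(\Sigma)\le1=\kappa(I)$, and $\kappa(\Sigma)>0$ exactly when $\Omega$ is strictly diagonally dominant. Diagonal dominance of an inverse Gram matrix is a familiar condition for a well-behaved Lasso path \citep{Duan11,Tib12}. Under (R) we impose it only on the population matrix. The sample Gram matrix may be singular, and variables may leave the model.

The procedure takes a level $\alpha\in(0,1)$ and a number $\kappa$ with
\begin{equation}\label{eq:cond}
0<\kappa\le\kappa(\Sigma).
\end{equation}
It uses nothing else about $\Sigma$. With $\PhiB$ the standard normal upper tail, we replace the Q statistics by
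\begin{equation}
q_k=2\PhiB(\lambda_k/\sigma)\ \text{ under (F)},\qquad
q_k=2\PhiB\big(\lambda_k/\|r(\lambda_k)\|_2\big)\ \text{ under (R)}.
\end{equation}
The second normalization is that of the square-root Lasso \citep{Bell11}. In both cases $q_1\le\dots\le q_m$, by Lemma \ref{lem:max} below. Put $\Lambda=\kappa^{-3/2}-1$. For $a\in\{1,\dots,p\}$, define $z_a$ by $2p\PhiB(z_a)=a$, and set
\[
N(a)=\#\{k\le m:q_k\le a/p\},\qquad
\delta_a=4(1+22\Lambda z_a^2)\,\PhiB(\sqrt\kappa\,z_a).
\]
Call $a$ \emph{admissible} if $\delta_a\le1/60$. The cut-off is
\begin{equation}\label{eq:rule}
\hat k=\max_{a\text{ admissible}}
\left\lceil\frac{\{N(a)-7a-2\log(1/\alpha)\}_+}{1+3\delta_a}\right\rceil ,
\end{equation}
with $\hat k=0$ if no level is admissible. Like QVS, the rule follows \citet{MR06} in subtracting a bound for the noise count from the total count. The denominator is new. It accounts for noise variables that are pulled in by correlated variables already in the model.

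The first result controls over-selection. It has no condition on $n$, $p$ or $\beta^*$.

\begin{theorem}\label{thm:upper}
Assume (F) or (R), and (\ref{eq:cond}). Let $V(a)$ be the number of noise variables among the first $N(a)$ variables. For every admissible $a$ and every integer $v\ge1$,
\begin{equation}\label{eq:tail}
P\{V(a)\ge v\}\le\frac{\{2a+(s+2v)\delta_a\}^v}{v!}.
\end{equation}
Consequently, $P(\hat k\le s\le m_1)\ge1-\alpha$.
\end{theorem}

The proof is in Section \ref{sec:p1}. The Poisson-type bound (\ref{eq:tail}) does the work of the distributional assumption in \citet{JPL18}. It counts every noise variable that has entered so far, including those that have since left.

The second result shows that the cut-off retains almost all of the first $m_0$ variables.

\begin{theorem}\label{thm:lower}
Assume (F) or (R), and (\ref{eq:cond}). Let $a=\lceil6\kappa^{-1/2}\log(1/\alpha)\rceil$. If $a$ is admissible and $(1+\Lambda z_a)s\le p/2$, then
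\[
P\{\hat k\ge(1-3\delta_a)m_0-8a\}\ge1-\alpha .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume (F) or (R), and (\ref{eq:cond}) with $\kappa$ fixed. Let $1/p\le\alpha\le1/2$ and $s=o(p/\sqrt{\log p})$. If $\kappa=1$, it suffices that $s\le p/2$. Then (\ref{eq:new}) holds with probability at least $1-2\alpha$ for all large $p$. If also $\alpha\to0$ and $m_0/\log(1/\alpha)\to\infty$ in probability, then $\hat k$ satisfies (\ref{eq:old}).
\end{corollary}

Both statements are proved in Section \ref{sec:p2}. For an orthogonal design and the level $\alpha=1/\sqrt{\log m}$ used by QVS, the cut-off is at least $m_0-O(\log\log m)$. If $\kappa(\Sigma)$ is bounded away from zero but unknown, one may take $\kappa=1/\log\log p$ and $\alpha=1/\sqrt{\log p}$. Theorems \ref{thm:upper} and \ref{thm:lower} then give (\ref{eq:old}) whenever $s\le p/\log p$ and $m_0\gg(\log\log p)^{3/2}$.

Next we extend the consistency result of \citet[Theorem 3]{JPL18}. The statement includes the case $m_0=m_1$ and is proved in Section \ref{sec:p3}.

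\begin{theorem}\label{thm:cons}
Assume (F) or (R), and (\ref{eq:cond}) with $\kappa$ fixed. Let $\alpha\to0$ and $\log(1/\alpha)\ll s\ll p$. If $P(m_1\le m)\to1$ and $m_1/s\to1$ in probability, then $\hat k/m_1\to1$ in probability.
\end{theorem}

The last two results show that both losses in (\ref{eq:new}) are necessary. A \emph{rule} $\tilde k$ is any function of the data, and it may use $\Sigma$ and $\sigma$. Call a sequence $\Sigma=\Sigma_p$ \emph{regular} if there are an integer $d$ and constants $C_0$, $c_0>0$, $\kappa_0<1$ such that
\begin{itemize}
\item $\Omega_{ij}=0$ for $|i-j|>d$, and the condition number of $\Sigma$ is at most $C_0$;
\item $\kappa(\Sigma)\le\kappa_0$, and the minimum in (\ref{eq:kappa}) is attained by at least $c_0p$ indices.
\end{itemize}
Here $\kappa(\Sigma)$ may depend on $p$ and may be zero.

\begin{theorem}\label{thm:minimax}
Let $\Sigma$ be regular. Assume (F), or assume (R) with $N(0,\sigma^2I)$ noise and $n$ sufficiently large in terms of $p$. Put
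\[
\eta_p=\frac1{5d}\,\PhiB\Big(\sqrt{2\kappa(\Sigma)\log p}\Big).
\]
For large $p$ there are vectors $\beta^0,\beta^1$ with at most $p/\log p$ non-zero entries such that $P_{\beta^1}(m_0\ge p/\log^3p)\to1$ and, uniformly over rules,
\[
P_{\beta^0}(\tilde k>s)+P_{\beta^1}\{\tilde k<(1-\eta_p)m_0\}\ge1-o(1).
\]
If $\kappa(\Sigma)>0$ for every $p$, then $P_{\beta^0}(m_1=s)\to1$, so $s$ may be replaced by $m_1$.
\end{theorem}

\begin{proposition}\label{prop}
Assume (F) with $\Sigma=I$. Let $\tilde k$ satisfy $P(\tilde k\le m_1)\ge1/2$ when $\beta^*=0$. For each integer $1\le k\le p/4$ there is a $\beta^*$ with $s\le p/2$ for which $P(\tilde k\le m_0-k)\ge4^{-k}/3$.
\end{proposition}

The proofs are in Section \ref{sec:p4}. For fixed $\kappa=\kappa(\Sigma)>0$ we have $\eta_p\asymp p^{-\kappa}/\sqrt{\log p}$. Under $\beta^1$ the loss $\eta_pm_0$ is polynomial in $p$, so a logarithmic additive term cannot absorb it. Together with Corollary \ref{cor}, this shows that the best possible relative loss is $p^{-\kappa+o(1)}$ for every such regular design. Proposition \ref{prop} shows that the order $\log(1/\alpha)$ of the additive loss is optimal already for orthogonal designs.

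\section{Examples}

\subsection{Independent and autoregressive predictors}

Under (R) with $\Sigma=I$, we may take $\kappa=1$, so that $\delta_a=2a/p$. For every $n$ and every $s\le p/2$, the cut-off lies between $m_0-O(\log(1/\alpha))$ and $s$ with probability at least $1-2\alpha$. This includes linear sparsity, where noise variables enter early however strong the effects are \citep{Su17,Su18}.

For $\Sigma_{ij}=\rho^{|i-j|}$ with $0<\rho<1$, the matrix $\Omega$ is tridiagonal. Its interior rows are $(-\rho,1+\rho^2,-\rho)/(1-\rho^2)$, and they attain
\[
\kappa(\Sigma)=\frac{(1-\rho)^3}{(1+\rho)(1+\rho^2)}>0 .
\]
So Corollary \ref{cor} and Theorem \ref{thm:minimax} apply for every $\rho$. For $\rho=0.5$, the value simulated by \citet{JPL18}, the optimal relative loss is $p^{-1/15+o(1)}$.

\subsection{A well-conditioned design on which every rule fails}

Let $\Sigma$ consist of identical $3\times3$ diagonal blocks with $\Sigma_{12}=0$ and $\Sigma_{13}=\Sigma_{23}=\rho\in(0,1/2)$. Its eigenvalues $1$ and $1\pm\sqrt2\rho$ lie in $[0.29,1.71]$. Inverting a block gives $\kappa(\Sigma)=(1-2\rho)^2/(1-2\rho^2)$, attained in the third row. Take $\rho=1/2-1/\log p$. The sequence is then regular with $d=2$, and $\eta_p\to1/20$. By Theorem \ref{thm:minimax}, no rule, QVS included, can guarantee
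\[
P(0.96\,m_0\le\tilde k\le m_1)\to1
\]
whenever $s=o(p)$ and $m_0\gg\sqrt{\log p}$. Thus (\ref{eq:old}) cannot be extended to all designs in general position, or even to all well-conditioned ones.

\section{Conclusion and Discussion}

A cut-off between $m_0$ and $m_1$, up to a small loss, can be obtained from the regression model alone, in finite samples and with correlated predictors. The margin $\kappa(\Sigma)$ gives the exact exponent of that loss on regular designs.

The results have some limits. The positive results concern the rule (\ref{eq:rule}), and not the original QVS rule. The constants are conservative: for a design as correlated as $0.5^{|i-j|}$, levels become admissible only at dimensions far beyond practical ones. We have not studied the rule numerically. Under (R), the lower bound is proved only for large $n$. Finally, when $\kappa(\Sigma)=0$, Theorem \ref{thm:minimax} excludes a cut-off between $(1-o(1))m_0$ and $s$. It leaves open which of these designs admit one between $(1-o(1))m_0$ and $m_1$.

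\section{Appendix}

\subsection{Preliminaries}

We use three published results.
\begin{itemize}
\item \citet{Slep62}. Suppose two continuous centered Gaussian processes on a compact interval have equal variances, and the first has pointwise larger covariances. Then the supremum of the first is stochastically smaller.
\item \citet{Prek73}. Integrating some variables out of a log-concave function leaves a log-concave function.
\item \citet[Theorem 1(i)]{CDP15}. If $\xi$ is a centered Gaussian vector with $\mathrm{Cov}(\xi)\preceq L\,\mathrm{diag}(\mathrm{Var}\,\xi_j)$, then $E\prod_jf_j(\xi_j)\le\prod_j\{Ef_j(\xi_j)^L\}^{1/L}$ for all measurable $f_j\ge0$.
\end{itemize}
The normal hazard rate is increasing, and at $x>0$ it lies between $x$ and $x+1/x$. Hence
\begin{equation}\label{eq:mills}
e^{xh}\le\frac{\PhiB(x)}{\PhiB(x+h)}\le\exp\Big\{h\Big(x+h+\frac1{x+h}\Big)\Big\},\qquad x>0,\ h\ge0 .
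\end{equation}
In Sections 5.1--5.4, condition (\ref{eq:cond}) holds, $a$ is admissible, $z=z_a$ and $\delta=\delta_a$. Admissibility gives $\PhiB(\sqrt\kappa z)\le1/240$, so $z\ge\sqrt\kappa z\ge2.6$.

\paragraph{Regression coefficients.}
For $D\subseteq\{1,\dots,p\}$ and $j\notin D$, let
\[
b_j^D=\Sigma_{DD}^{-1}\Sigma_{Dj},\qquad \theta_j^D=\|b_j^D\|_1,\qquad
\Sigma^D=(\Omega_{D^cD^c})^{-1},\qquad \sigma_j^D=(\Sigma^D_{jj})^{1/2}.
\]
For a $N(0,\Sigma)$ vector, $b_j^D=(b_{ji}^D)_{i\in D}$ holds the coefficients of the regression of coordinate $j$ on the coordinates in $D$, and $\Sigma^D$ is the residual covariance. The next lemma collects consequences of classical facts on diagonally dominant matrices. The bound on the inverse is that of \citet{Var75}.

\begin{lemma}\label{lem:alg}
For all $D$ and all $j,k\notin D$:
\begin{itemize}
\item[(a)] $\sqrt\kappa\le\sigma_j^D\le1$ and $1-\theta_j^D\ge\sqrt\kappa\,\sigma_j^D$;
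\item[(b)] $\Sigma^D\preceq\kappa^{-1/2}I$;
\item[(c)] $\sum_{i\notin D\cup\{k\}}|b_{ik}^{D\cup\{k\}}|\le\Lambda$ and $\sum_{i\notin D}\theta_i^D\le\Lambda|D|$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrating out coordinate $l$ replaces $\Omega_{ji}$ by $\Omega'_{ji}=\Omega_{ji}-\Omega_{jl}\Omega_{li}/\Omega_{ll}$. Then $\Omega'_{jj}\le\Omega_{jj}$ and
\[
\Delta_j'\ge\Omega_{jj}-\sum_{i\ne j,l}|\Omega_{ji}|-\frac{|\Omega_{jl}|}{\Omega_{ll}}\sum_{i\ne l}|\Omega_{li}|\ge\Delta_j .
\]
So the inequality $\Delta_j\ge\sqrt{\kappa\Omega_{jj}}$ passes to the precision matrix $\Omega'$ of any subset of the coordinates. For the subset $D\cup\{j\}$ we have $(\sigma_j^D)^2=1/\Omega_{jj}'$ and $1-\theta_j^D=\Delta_j'/\Omega'_{jj}\ge\sqrt\kappa\,\sigma_j^D$. The subset $\{j\}$ gives $\Delta_j\le1\le\Omega_{jj}$. Hence $\Delta_j\ge\sqrt\kappa$ and $\Omega_{jj}\le1/\kappa$, and (a) follows.

Looking at a largest coordinate of $x$ shows that $\|\Omega_{D^cD^c}x\|_\infty\ge\sqrt\kappa\|x\|_\infty$. So every absolute row sum of $\Sigma^D$ is at most $\kappa^{-1/2}$, which gives (b). Since $b_{ik}^{D\cup\{k\}}=\Sigma^D_{ik}/\Sigma^D_{kk}$ and $\Sigma_{kk}^D\ge\kappa$, it also gives the first part of (c). For the second part, apply the first to $D\setminus\{k\}$ and sum over $k\in D$.
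\end{proof}

\paragraph{Restricted paths.}
We use the time $t=1/\lambda$. For $t\ge0$, let $u_D(t)$ be the Euclidean projection of $ty$ onto $\{u:|X_i^\top u|\le1\text{ for all }i\in D\}$. It is continuous in $t$. By Lasso duality, it is $t$ times the residual of the Lasso that uses only the columns in $D$. Put
\[
c_j^D(t)=X_j^\top u_D(t),\qquad \tau_j^D=\inf\{t:|c_j^D(t)|\ge1\},\qquad
\nu_D(t)=\begin{cases}\sigma t&\text{under (F)},\\ \|u_D(t)\|_2&\text{under (R)},\end{cases}
\]
and let $\bar t_D=\sup\{t:\nu_D(t)\le1/z\}\in(0,\infty]$. We omit $D$ when it contains all variables. Variable $j$ then enters at time $\tau_j$ if this is finite, and its statistic $q$ equals $2\PhiB(1/\nu(\tau_j))$.

If the projection onto a convex set lies in a smaller convex set, it is also the projection onto the smaller set. Hence, for $D\subseteq D'$,
\begin{equation}\label{eq:agree}
u_{D'}(t)=u_D(t)\qquad\text{for all }t\le\min_{j\in D'\setminus D}\tau_j^D .
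\end{equation}
In particular $\min_{j\notin D}\tau_j=\min_{j\notin D}\tau_j^D$, and the same indices attain both minima.

Now let $D\supseteq A^*$ be a fixed set. Let $\cG_D$ be the $\sigma$-field generated by $X_D^\top y$ under (F), and by $(X_D,y)$ under (R). For $D''\subseteq D$ and $i\in D$, the functions $c_i^{D''}$ and $\nu_{D''}$ are $\cG_D$-measurable. As in \citet{Wain09}, write $X_j=X_Db_j^D+W_j$ for $j\notin D$. Under (R), the matrix $W$ is independent of $\cG_D$ and has independent $N(0,\Sigma^D)$ rows. Under (F), $W^\top X_D=0$ and $W^\top W=\Sigma^D$, so $W^\top u_D(t)=tW^\top\epsilon$ is independent of $\cG_D$. In both models, conditionally on $\cG_D$ and as a process in $t$,
\begin{equation}\label{eq:law}
c_j^D\overset d=\sum_{i\in D}b_{ji}^Dc_i^D+\sigma_j^DG_D .
\end{equation}
Here $G_D(t)=\sigma tZ$ under (F) and $G_D(t)=g^\top u_D(t)$ under (R), with $Z\sim N(0,1)$ and $g\sim N(0,I_n)$ independent of the data. At a $\cG_D$-measurable time $t$, the vector $(c_j^D(t))_{j\notin D}$ is conditionally Gaussian with covariance $\nu_D(t)^2\Sigma^D$.

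The next lemma shows that a supremum over the whole path costs only a factor of two.

\begin{lemma}\label{lem:max}
The function $\nu_D$ is nondecreasing. For finite $t\le\bar t_D$ and all $x>0$,
\[
P\Big(\sup_{t'\le t}|G_D(t')|\ge x\ \Big|\ \cG_D\Big)\le4\PhiB(zx).
\]
\end{lemma}

\begin{proof}
This is clear under (F). Under (R), let $t_1<t_2$ and $u_i=u_D(t_i)$. The projection inequalities are
\[
\langle t_1y-u_1,u_2-u_1\rangle\le0,\qquad\langle t_2y-u_2,u_1-u_2\rangle\le0 .
\]
Their sum shows that $\langle y,u_2-u_1\rangle\ge0$. The first inequality then gives $\langle u_1,u_2\rangle\ge\|u_1\|_2^2$, so $\nu_D$ is nondecreasing. Moreover, if $B$ is a Brownian motion, $G_D$ has the same variances as $B(\nu_D(\cdot)^2)$ and larger covariances. Slepian's inequality and the reflection principle bound the probability that $\sup_{t'\le t}G_D(t')\ge x$ by $2\PhiB(zx)$. The same holds for $-G_D$.
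\end{proof}

\paragraph{The effect of one more variable.}
The key estimate says that adding one variable to the model changes the expected number of entrants by at most $\delta$. Let $G$ be a centered Gaussian vector in a finite-dimensional normed space, with $P(\|G\|\ge x)\le4\PhiB(zx)$ for all $x>0$. For points $x_i$ in the closed unit ball, define
\[
\Psi(D)=\sum_{j\notin D}P\Big(\Big\|\sum_{i\in D}b_{ji}^Dx_i+\sigma_j^DG\Big\|\ge1\Big).
\]

\begin{lemma}\label{lem:step}
For $k\notin D$, $|\Psi(D\cup\{k\})-\Psi(D)|\le\delta$. Hence $\Psi(D)\le2a+|D|\delta$.
\end{lemma}

\begin{proof}
Put $D'=D\cup\{k\}$, $w=\sqrt\kappa z\ge2.6$, $\gamma=4\PhiB(w)\le1/60$ and $h=1/(2z^2)$. Let
\[
\tilde x=\sum_{i\in D}b_{ki}^Dx_i+\sigma_k^DG',
\]
where $G'$ is an independent copy of $G$. By Lemma \ref{lem:alg}(a) and (\ref{eq:mills}), for $\ell\ge0$ we have $P(\|\tilde x\|\ge1+\ell)\le4\PhiB(w+z\ell)\le\gamma e^{-wz\ell}$. Therefore
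\begin{equation}\label{eq:xt}
P(\|\tilde x\|\ge1)\le\gamma,\qquad E(\|\tilde x\|-1)_+\le\gamma/6 .
\end{equation}
In particular the term $j=k$ of $\Psi(D)$ is at most $\gamma$.

Fix $j\notin D'$. Write $\theta=\theta_j^{D'}$, $b=b_{jk}^{D'}$ and $f(x)=P(\|x+\sigma_j^{D'}G\|<1)$. If $\|x\|\le\theta+2h$, then Lemma \ref{lem:alg}(a) and (\ref{eq:mills}) give
\[
1-f(x)\le4\PhiB(w-1/w)\le e^{1+1/w^2}\gamma\le3.2\gamma .
\]
So $-\log f$ takes values in $[0,4\gamma]$ on the ball of radius $\theta+2h$. It is convex by Pr\'ekopa's theorem. It is therefore $4\gamma/h$-Lipschitz on the ball of radius $\theta+h$, and so is $f$.

Let $\mu=\sum_{i\in D'}b_{ji}^{D'}x_i$ and $\tilde\mu=\mu+b(\tilde x-x_k)$. We have $\|\mu\|\le\theta$. If $\|\tilde\mu\|>\theta+h$, then $\|\tilde x\|>1$ and $\|\tilde\mu-\mu\|>h$. Since $0\le f\le1$, in all cases
\[
|f(\tilde\mu)-f(\mu)|\le\frac{|b|(1+\|\tilde x\|)}{h}\big(4\gamma+1\{\|\tilde x\|>1\}\big).
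\]
By (\ref{eq:xt}), the expectation of the right side is at most
\[
\frac{|b|}h\{4\gamma(2+\gamma/6)+2\gamma+\gamma/6\}\le22|b|z^2\gamma .
\]
The $j$th term of $\Psi(D')$ is $1-f(\mu)$. The $j$th term of $\Psi(D)$ is $1-Ef(\tilde\mu)$, because of the regression identities
\[
b_{ji}^D=b_{ji}^{D'}+b\,b_{ki}^D,\qquad(\sigma_j^D)^2=(\sigma_j^{D'})^2+b^2(\sigma_k^D)^2 .
\]
Summing over $j$ with Lemma \ref{lem:alg}(c) gives $|\Psi(D')-\Psi(D)|\le\gamma+22\Lambda z^2\gamma=\delta$. The last claim follows from $\Psi(\emptyset)\le4p\PhiB(z)=2a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:p1}

For distinct noise variables $j_1,\dots,j_v$, put $D_l=A^*\cup\{j_1,\dots,j_l\}$, $t_0=0$ and $t_l=\tau_{j_l}^{D_{l-1}}$. Define
\[
\mathcal E(j_1,\dots,j_v)=\{t_1\le\dots\le t_v<\infty,\text{ and }t_l\le\bar t_{D_{l-1}}\text{ for }1\le l\le v\}\in\cG_{D_v}.
\]
For $v=0$ this is the sure event. If $V(a)\ge v$ and $j_1,\dots,j_v$ are the first $v$ noise variables on the path, then the event occurs, by (\ref{eq:agree}). So (\ref{eq:tail}) follows from
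\begin{equation}\label{eq:sum}
\sum_{j_1,\dots,j_v}P\{\mathcal E(j_1,\dots,j_v)\}\le\frac{\{2a+(s+2v)\delta\}^v}{v!},
\end{equation}
which we now prove. Each event involves only the variables in $D_v$. This lets us avoid conditioning on the other variables staying out of the model.

For $D\supseteq A^*$ let $F_D(t)=\sum_{j\notin D}P(\tau_j^D\le t\mid\cG_D)$, computed from (\ref{eq:law}). Then $F_D(0)=0$. Also $F_D$ is continuous. Indeed, $\tau_j^D=t$ forces $|c_j^D(t)|=1$, and $c_j^D(t)$ is conditionally Gaussian, possibly degenerate, with mean at most $\theta_j^D<1$ in absolute value.

Fix a finite $t\le\bar t_D$. Apply Lemma \ref{lem:step} to $x_i=c_i^D$ and $G=G_D$, with the supremum norm on $[0,t]$. These functions lie in a finite-dimensional space, $\|x_i\|\le1$ for $i\in D$, and Lemma \ref{lem:max} supplies the tail condition. We get
\begin{equation}\label{eq:F1}
F_D(t)=\Psi(D)\le2a+|D|\delta .
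\end{equation}
If moreover $t=\tau_k^D$, then $\|x_k\|\le1$, and $u_{D\cup\{k\}}=u_D$ on $[0,t]$ by (\ref{eq:agree}). In that case
\begin{equation}\label{eq:F2}
F_{D\cup\{k\}}(t)=\Psi(D\cup\{k\})\ge F_D(t)-\delta .
\end{equation}

For $0\le l\le v$, let $\Gamma_l=2a+(s+2v-l)\delta$ and
\[
Y_l=\sum_{j_1,\dots,j_l}E\left[1_{\mathcal E(j_1,\dots,j_l)}\frac{\{\Gamma_l-F_{D_l}(t_l)\}^{v-l}}{(v-l)!}\right].
\]
By (\ref{eq:F1}), $F_{D_l}\le\Gamma_l$ up to time $\bar t_{D_l}$. On $\mathcal E(j_1,\dots,j_l)$ we have $t_l\le\bar t_{D_l}$ by (\ref{eq:agree}), so the term in braces is nonnegative. For $l<v$, on $\mathcal E(j_1,\dots,j_{l+1})$, inequality (\ref{eq:F2}) gives
\[
\Gamma_{l+1}-F_{D_{l+1}}(t_{l+1})\le\Gamma_l-F_{D_l}(t_{l+1}).
\]
Insert this in $Y_{l+1}$, condition on $\cG_{D_l}$, and sum over $j_{l+1}$. The factor multiplying $1_{\mathcal E(j_1,\dots,j_l)}$ becomes
\[
\int_{t_l}^{\bar t_{D_l}}\frac{\{\Gamma_l-F_{D_l}(t)\}^{v-l-1}}{(v-l-1)!}\,dF_{D_l}(t)
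\le\frac{\{\Gamma_l-F_{D_l}(t_l)\}^{v-l}}{(v-l)!}.
\]
Thus $Y_{l+1}\le Y_l$. Hence $Y_v\le Y_0=\Gamma_0^v/v!$, which is (\ref{eq:sum}).

Now take $v=\lceil7a+3s\delta+2\log(1/\alpha)\rceil$. Since $x^v/v!\le e^{ex-v}$ and $1-2e\delta\ge0.909$,
\[
P\{V(a)\ge v\}\le\exp(2ea+es\delta-0.909v)\le2^{-a}\alpha .
\]
Sum over admissible $a$. With probability at least $1-\alpha$, all of them satisfy
\[
N(a)\le s+V(a)\le(1+3\delta_a)s+7a+2\log(1/\alpha).
\]
On this event $\hat k\le s$. \qed

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}\label{sec:p2}

\begin{lemma}\label{lem:void}
If $D\supseteq A^*$ and $(1+\Lambda z)|D|\le p/2$, then
\[
P\big(\tau_j^D>\bar t_D\text{ for all }j\notin D\mid\cG_D\big)\le e^{-\sqrt\kappa\,a/6}.
\]
\end{lemma}

\begin{proof}
The event is empty if $\bar t_D=\infty$. Otherwise $\nu_D(\bar t_D)=1/z$. So $zc_j^D(\bar t_D)=\mu_j+\xi_j$, where $\mu$ is $\cG_D$-measurable and $\xi\sim N(0,\Sigma^D)$ given $\cG_D$. The event implies $|\mu_j+\xi_j|<z$ for all $j\notin D$.

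Let $J=\{j\notin D:\theta_j^D\le1/z\}$. By Lemma \ref{lem:alg}(c), $|J|\ge p-(1+\Lambda z)|D|\ge p/2$. For $j\in J$,
\[
(\sigma_j^D)^2=1-(b_j^D)^\top\Sigma_{DD}b_j^D\ge1-z^{-2}\ge0.85,
\]
and therefore $z/\sigma_j^D\le z+0.6/z$. Shifting a centered normal variable cannot raise the probability of a symmetric interval. With (\ref{eq:mills}), this gives
\[
P(|\mu_j+\xi_j|\ge z\mid\cG_D)\ge2\PhiB(z+0.6/z)\ge0.45\,a/p .
\]
By Lemma \ref{lem:alg}(b), the inequality of \citet{CDP15} applies to $\xi_J$ with $L=\kappa^{-1/2}/0.85$. Taking indicator functions, the probability in question is at most $(1-0.45a/p)^{p/(2L)}\le e^{-\sqrt\kappa a/6}$.
\end{proof}

Suppose that $N(a)<m_0$. The variable of rank $m_0$ then enters at a finite time $t$ with $\nu(t)>1/z$ and $t\le\min_{j\notin A^*}\tau_j$. By (\ref{eq:agree}), $\bar t_{A^*}<t\le\tau_j^{A^*}$ for all $j\notin A^*$. Lemma \ref{lem:void} gives
\[
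P\{N(a)<m_0\}\le e^{-\sqrt\kappa a/6}\le\alpha .
\]
Off this event, since $2\log(1/\alpha)\le a$,
\[
\hat k\ge\frac{m_0-8a}{1+3\delta}\ge(1-3\delta)m_0-8a .
\]
This proves Theorem \ref{thm:lower}.

In the corollary, $a=O(\log(1/\alpha))=O(\log p)$, so $z\sim\sqrt{2\log p}$ and $e^{-z^2/2}=O(za/p)$. Hence $\delta=O\{z(za/p)^\kappa\}=O(p^{-\kappa}\log^2p)$, and $a$ is admissible for large $p$. The assumption on $s$ gives $(1+\Lambda z)s\le p/2$; recall that $\Lambda=0$ when $\kappa=1$. Now combine Theorems \ref{thm:upper} and \ref{thm:lower}. \qed

\subsection{Proof of Theorem \ref{thm:cons}}\label{sec:p3}

By Theorem \ref{thm:upper}, only a lower bound on $\hat k$ is needed. Fix $\eta\in(0,1)$ and let $a=\lceil\eta s\rceil$. Then $z\to\infty$ and $z^2\le2\log(p/a)$, so $\delta\to0$ and $zs=o(p)$. Choose positive integers $v=o(s)$ with $P(m_1-s\le v)\to1$.

Suppose that $N(a)<m_1\le m$ and $m_1-s\le v$. Then $\bar t<\infty$, and the noise variables that have entered by time $\bar t$ form a sequence $j_1,\dots,j_l$ with $l\le v$. By (\ref{eq:agree}), the event $\mathcal E(j_1,\dots,j_l)$ occurs, and $\tau_j^{D_l}>\bar t_{D_l}$ for all $j\notin D_l$. For large $p$, Lemma \ref{lem:void} applies to every such $D_l$, and $(s+2v)\delta\le a$. By that lemma and (\ref{eq:sum}), the probability of this situation is at most
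\[
e^{-\sqrt\kappa a/6}\sum_{l=0}^v\frac{(3a)^l}{l!}\le e^{-\sqrt\kappa a/6}\Big(\frac{3ea}v\Big)^v\to0,
\]
because $v=o(a)$. So $N(a)\ge m_1$ with probability tending to one. On that event $\hat k\ge(1-7\eta-o(1))m_1$. Since $\eta$ is arbitrary, the result follows. \qed

\subsection{Proofs of Theorem \ref{thm:minimax} and Proposition \ref{prop}}\label{sec:p4}

We choose large coefficients that pull many neighboring noise variables onto the path early. We then make those neighbors relevant by a perturbation too small to detect. Take $\sigma=1$, write $\kappa=\kappa(\Sigma)$, and first assume (F).

\paragraph{Construction.}
Let $M=\lceil p/\log^3p\rceil$. Choose a set $J$ of $M$ indices that attain the minimum in (\ref{eq:kappa}) and are more than $2d$ apart. Let
\[
D=\{i\notin J:\Omega_{ij}\ne0\text{ for some }j\in J\}.
\]
Each $i\in D$ has exactly one such $j$, denoted $j(i)$. Each row $j\in J$ has a non-zero off-diagonal entry, since otherwise $\Omega_{jj}=1$ and $\kappa=1$. Hence $M\le|D|\le2dM$.

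Let $K\ge1$ be the largest absolute row sum of $\Omega$, and let $\lambda_*=\sqrt{2\log p}$. Put $\lambda^\dagger=2K\lambda_*/\sqrt\kappa$ if $\kappa>0$, and $\lambda^\dagger=\lambda_*$ otherwise. Define $\beta_i^0=-3K\lambda^\dagger\sgn(\Omega_{i,j(i)})$ for $i\in D$, and $\beta^0_i=0$ elsewhere.

Under $\beta^0$, let $\xi=X^\top\epsilon\sim N(0,\Sigma)$ and $c=X^\top r(\lambda)$. The optimality conditions are
\begin{equation}\label{eq:kkt}
\hat\beta=\beta^0+\Omega(\xi-c),\qquad\|c\|_\infty\le\lambda,\qquad c_i=\lambda\sgn\hat\beta_i\ \text{ if }\hat\beta_i\ne0 .
\end{equation}
We work on the event $\|\xi\|_\infty\le\lambda_*-1/\lambda_*$, whose probability tends to one by a union bound. For $\lambda\le\lambda^\dagger$ we have $\|\Omega(\xi-c)\|_\infty\le2K\lambda^\dagger$. So every $i\in D$ is active there, with the sign of $\beta_i^0$.

\paragraph{Step 1: if $\kappa>0$, the set $D$ enters first.}
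Suppose that $|c_i|=\lambda$ for some $i\notin D$ and $\lambda\ge\lambda^\dagger$. Then (\ref{eq:kkt}) and $\Delta_i\ge\sqrt\kappa$ give
\[
0\le\sgn(c_i)\hat\beta_i\le K\lambda_*-\Delta_i\lambda<0,
\]
a contradiction. Hence $m_1=s=|D|$.

\paragraph{Step 2: many variables of $J$ are active at $\lambda_*$.}
At $\lambda=\lambda_*$ and for $j\in J$, the choice of signs gives
\[
(\Omega c)_j=\Omega_{jj}c_j-\lambda_*\sum_{i\ne j}|\Omega_{ij}|\le\Delta_j\lambda_*\le\sqrt{\kappa\Omega_{jj}}\,\lambda_* .
\]
So $\hat\beta_j>0$ whenever $(\Omega\xi)_j>\sqrt{\kappa\Omega_{jj}}\,\lambda_*$. Since $\Omega\xi\sim N(0,\Omega)$, the latter events are independent over $j\in J$. Each has probability $\pi=\PhiB(\sqrt\kappa\lambda_*)$, and $M\pi\to\infty$ because $\kappa\le\kappa_0<1$. With probability tending to one, at least $|D|+M\pi/2$ variables are therefore active at $\lambda_*$.

\paragraph{Step 3: no variable far from $D$ enters by $\lambda_*$.}
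Fix $\lambda\ge\lambda_*$ and put $h=c-\xi$. Let $\omega$ be the largest eigenvalue of $\Omega$, and let $H=I-\Omega/\omega$. The matrix $H$ is $d$-banded and has operator norm at most $1-1/C_0$. For $i\notin D$, (\ref{eq:kkt}) gives $(Hh)_i=h_i+\hat\beta_i/\omega$. If $\hat\beta_i\ne0$, then $h_i$ has the sign of $\hat\beta_i$, because $|\xi_i|<\lambda$. Thus $|h_i|\le|(Hh)_i|$ for all $i\notin D$.

Let $R_l$ be the set of indices at distance more than $ld$ from $D$. For $l\ge1$ it follows that
\[
\|h_{R_l}\|_2\le(1-1/C_0)\|h_{R_{l-1}}\|_2 .
\]
Take $L=\lceil C_0\log p\rceil$. Since $\|h\|_2\le2\lambda\sqrt p$, we get $\|h_{R_L}\|_2\le2\lambda/\sqrt p$. For large $p$ and all $i\in R_L$,
\[
|c_i|\le(1-\lambda_*^{-2})\lambda+2\lambda/\sqrt p<\lambda .
\]
The set $S=R_L^c$ contains $D\cup J$, and $|S|\le2dM(2Ld+1)\le p/\log p$ for large $p$.

\paragraph{Step 4: perturbation.}
Let $\mathcal A$ be the event that at least $|D|+M\pi/2$ variables enter ahead of every variable outside $S$. It is determined by the data, and $P_{\beta^0}(\mathcal A)\to1$ by Steps 2 and 3. Choose $\beta^1$ with support exactly $S$, so close to $\beta^0$ that the two laws of the data are within $1/p$ in total variation. Under $\beta^1$, the event $\mathcal A$ implies $m_0\ge|D|\{1+\pi/(4d)\}$. It therefore implies $m_0\ge M$ and, as $\pi/(4d)\le1/8$, also $|D|<(1-\eta_p)m_0$. Hence
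\[
P_{\beta^1}\{\tilde k<(1-\eta_p)m_0\}\ge P_{\beta^1}(\mathcal A,\ \tilde k\le|D|)\ge P_{\beta^0}(\tilde k\le s)-o(1).
\]
This proves the theorem under (F).

\paragraph{Model (R).}
The conclusions of Steps 1--3 say that certain coefficients are non-zero at $\lambda_*$ or $\lambda^\dagger$, and that certain inequalities $|c_i(\lambda)|<\lambda$ hold for all $\lambda\ge\lambda_*$ or all $\lambda\ge\lambda^\dagger$. For positive definite $X^\top X$, the Lasso solution is jointly continuous in $(X^\top X,X^\top y,\lambda)$, and it vanishes for $\lambda\ge\|X^\top y\|_\infty$. So these conclusions define an open set of pairs $(X^\top X,X^\top y)$.

Under (R), use the coefficient vector $\beta^0/\sqrt n$. Rescaling $X$ by $1/\sqrt n$ does not change the ranking. For fixed $p$, the pair $(X^\top X/n,X^\top y/\sqrt n)$ converges in law to $(\Sigma,\Sigma\beta^0+\xi)$ as $n\to\infty$. By the portmanteau theorem, for large $n$ the open set has probability at least its probability under (F) minus $1/p$. Step 4 then applies unchanged. \qed

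\paragraph{Proof of Proposition \ref{prop}.}
When $\beta^*=0$, all variables enter almost surely, and $\tilde k\le0$ with probability at least $1/2$. A uniformly random set $S$ of size $\lfloor p/2\rfloor$, independent of the data, contains the first $k$ variables on the path with probability at least $4^{-k}$. So for some fixed $S$, the event that $\tilde k\le0$ and $S$ contains the first $k$ variables has probability at least $4^{-k}/2$. Under a small enough $\beta^*$ with support $S$, it has probability at least $4^{-k}/3$, and it implies $\tilde k\le m_0-k$. \qed

\end{document}
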